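# Trajectory optimization without strong convexity: sharp uniform error guarantees on singular arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly, D'Silva, and Chatterjee showed that Gaussian quasi-interpolation of the optimizer of an Euler transcription approximates an optimal control uniformly, provided the cost is strongly convex and several regularity conditions hold. This article removes strong convexity. Under path constraints, the guarantee holds for merely convex data whenever the optimal controls are equicontinuous and the transcription is consistent. For nonlinear single-input problems with bang arcs, singular arcs, and terminal constraints, we find the exact rate. A generating function of order $M$ recovers the control with uniform error $O(h^{M/(M+1)})$ outside shrinking neighborhoods of finitely many times, and this exponent is sharp. The estimate holds even when the discrete controls ring between their bounds. The sign of an explicit function distinguishes ringing from first-order convergence of the discrete controls.

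## 1. Introduction

Direct methods replace an optimal control problem by a nonlinear program (NLP) and build a control from its optimizer. Their error analysis usually relies on strong convexity in the control. On a *singular arc* the Hamiltonian does not depend on the control at all, and computed controls often *ring*, that is, oscillate at the scale of the mesh.

The main theorem of [10] concerns control-affine systems with path constraints. It states that for each $\varepsilon>0$ one can choose a step $h$, a shape parameter $\mathcal D$, and a truncation radius $\mathcal R$ so that the quasi-interpolated Euler optimizer is uniformly $\varepsilon$-close to the optimal control. It assumes a strongly convex cost, a constraint qualification, and the hypotheses of [14], whose $O(h)$ nodal estimate drives the proof. The singular benchmarks of [10] therefore lie outside its theorem.

The Euler estimates under state constraints in [3, 6] also require coercivity in the control, and the rates in [1] are aimed at bang-bang solutions. The closest earlier result for singular arcs is due to Felgenhauer [7]. It gives first-order $L^1$ convergence for a discretization of the optimality system of semilinear bang-singular-bang problems. Other work suppresses ringing by changing the transcription [16, 17]. We know of no earlier uniform rate for controls recovered from the direct Euler transcription of a nonlinear bang-singular problem.

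### Our contributions

**A. (Uniform guarantees without second-order hypotheses.)** Theorem 4.1 obtains the guarantee of [10] without strong convexity, differentiability, or multipliers. It allows several inputs, and both mixed and pure state constraints.

**B. (Sharp rates on singular arcs.)** Theorem 4.5 is our principal result. The state error is $O(h)$ outside layers of width about $\sqrt h$, and the quasi-interpolated control has error $O(h^{M/(M+1)})$. For the Gaussian this is $h^{2/3}$. A direct comparison of costs gives only $O(\sqrt h)$ for the state in $L^2$. Proposition 4.9 gives a matching lower bound for every shape parameter.

**C. (A ringing criterion.)** We identify a function $\kappa$ such that the discrete controls ring where $\kappa<0$ and converge with order one where $\kappa>0$. Adding a fixed multiple of $h|u|^2$ to the running cost always produces the second case.

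### Organization

The problem is stated in §2, and §3 treats the quasi-interpolant. The results, proofs, and examples are in §4.

### Notation

The constants $C,c>0$ may change from line to line and do not depend on $h$ or on the choice of discrete optimizer. We put $h=T/N$ and $t_k=kh$, and identify $(u_k)_{k=0}^{N-1}$ with the step function equal to $u_k$ on $[t_k,t_{k+1})$. A bar denotes averaging over these cells. We write $s^+=\max(s,0)$, $\Delta^2v_k=v_{k+1}-2v_k+v_{k-1}$, and $[f,g]=g_xf-f_xg$.

## 2. Problem Statement

We consider

$$
\begin{aligned}
\text{minimize}\quad&J(u)=\varphi(x(T))+\int_0^Tf_0(x,u)\,dt\\
\text{subject to}\quad&\dot x=f(x)+G(x)u,\quad x(0)=x_0,\quad u(t)\in\mathbb U,\\
&P_j(x(t),u(t))\le0\ \text{ a.e.},\quad r(x(T))\in\mathcal C .
\end{aligned}\tag{2.1}
$$

There are finitely many path constraints $P_j$, and $\mathcal C$ is a finite product of copies of $\{0\}$ and $(-\infty,0]$. The data satisfy:

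- **(2.1-a)** $\mathbb U$ is compact and convex, $f$ and $G$ are locally Lipschitz, and all trajectories with $\mathbb U$-valued controls stay in one compact set. Linear growth of $f$ and $G$ suffices for the last property.
- **(2.1-b)** $\varphi,r,f_0,P_j$ are continuous, and $f_0,P_j$ are convex in $u$.

## 3. Mathematical background on approximate approximations

Fix $M\ge2$. Let $\psi$ be an even polynomial times $e^{-s^2}$, with $\int\psi=1$ and $\int s^j\psi=0$ for $1\le j<M$. The Gaussian has $M=2$, and the Laguerre–Gaussian functions provide every even order [15].

We extend controls by Hestenes' reflection [11]. Let $c_1,\dots,c_M$ solve $\sum_ic_i(-i)^j=1$ for $0\le j<M$. Put $\mathsf Xu=u$ on $[0,T]$, and for $0<t\le T/M$ put

$$
\mathsf Xu(-t)=\sum_ic_iu(it),\qquad \mathsf Xu(T+t)=\sum_ic_iu(T-it).
$$

For a step control $u$, let $u_k$ also denote the cell averages of $\mathsf Xu$ outside $[0,T]$. For $\mathcal D,\mathcal R\ge1$ with $(\mathcal R+1)h\le T/M$, define

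$$
\widehat u(t)=\frac1{\sqrt{\mathcal D}}\sum_{|t-t_k|\le\mathcal Rh}u_k\,\psi\Big(\frac{t-t_k}{\delta}\Big),\qquad\delta=h\sqrt{\mathcal D}.\tag{3.1}
$$

This is the formula of [10], except that reflection replaces extension by constants. The next estimate needs only the primitive of the control error. The same mechanism underlies post-processing by local averages [4] and sigma-delta reconstruction [5].

**Lemma 3.1.** *Let $u,u^*$ be $\mathbb U$-valued, with $u$ a step function. Put $y(t)=\int_0^t(u-u^*)$ and $I_t=[0,T]\cap[t-M\mathcal Rh,t+M\mathcal Rh]$. For $t\in[0,T]$,*

$$
|\widehat u(t)-u^*(t)|\le C\Big(\frac{h+\sup_{I_t}|y|}{\delta}+e^{-\mathcal R/\sqrt{\mathcal D}}+\operatorname{osc}_{I_t}u^*\Big).
$$

*If $u^*\in C^M(I_t)$ and $\delta\le1$, the oscillation can be replaced by $\delta^M$, with $C$ depending on the $C^M$ norm.*

*Proof.* Let $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$, so that $\|\psi_\delta'\|_1+\|\psi_\delta\|_\infty\le C/\delta$. The sum (3.1) differs by $O(h/\delta)$ from

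$$
\int_{|s-t|\le\mathcal Rh}\psi_\delta(t-s)\,\mathsf Xu(s)\,ds .
$$

On this window, $\mathsf X(u-u^*)$ has a primitive bounded by $C\sup_{I_t}|y|$. By integration by parts, replacing $u$ with $u^*$ costs at most $C\delta^{-1}\sup_{I_t}|y|$.

Truncation changes each moment of $\psi$ by $O(e^{-\mathcal R/\sqrt{\mathcal D}})$. The first assertion now follows from $|\mathsf Xu^*(s)-u^*(t)|\le C\operatorname{osc}_{I_t}u^*$. The second follows from Taylor's formula, because $\mathsf Xu^*$ then has a Lipschitz derivative of order $M-1$ on the window. ∎

## 4. Main results

### 4.1. The transcription and a uniform guarantee under path constraints

Fix $\gamma\ge0$. The Euler transcription of (2.1) is

$$
\begin{aligned}
\text{minimize}\quad&J_h(u)=\varphi(x_N)+h\sum_{k<N}\big(f_0(x_k,u_k)+\gamma h|u_k|^2\big)\\
\text{subject to}\quad&x_{k+1}=x_k+h\big(f(x_k)+G(x_k)u_k\big),\\
&u_k\in\mathbb U,\quad P_j(x_k,u_k)\le0,\quad r(x_N)\in\mathcal C .
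\end{aligned}\tag{4.1}
$$

The scheme of [10] is the case $\gamma=0$, which both theorems below include. For $\gamma>0$ the extra term is a vanishing quadratic regularization in the spirit of [12]. *Optimizer* always means global minimizer.

We call the transcription *consistent* if $\limsup_{h\to0}\min J_h\le\min J$, the minima being taken over the feasible sets. In that case optimizers exist for small $h$, by compactness.

**Theorem 4.1.** *Assume (2.1-a), (2.1-b), and consistency. Suppose that the set $\mathcal U^*$ of optimal controls is nonempty and equicontinuous. For every $\varepsilon>0$ there are $\delta,\varrho,h_0>0$ such that, with $h\le h_0$, $\mathcal D=\delta^2/h^2$, and $\mathcal R=\varrho/h$, every optimizer of (4.1) satisfies*

$$
\inf_{u^*\in\mathcal U^*}\|\widehat u-u^*\|_\infty\le\varepsilon .
$$

**Remark 4.2.** The nodal estimate that [10] takes from [14] implies consistency. A continuous strict local minimizer $u^*$ is covered by adding time as a state and imposing $|u-u^*(t)|\le\rho$ for a small $\rho$.

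Consistency also holds if there are no terminal equalities and some optimal control is an $L^1$ limit of $\mathbb U$-valued controls, each satisfying all inequalities with a positive margin. Indeed, by Jensen's inequality the cell averages of such a control are feasible for small $h$, and their costs converge.

*Proof of Theorem 4.1.* Any sequence of optimizers with $h\to0$ has a subsequence converging weakly-$*$ to a $\mathbb U$-valued control $u$. Since the dynamics are affine in the control, the Euler states converge uniformly to the state $x$ of $u$.

Integrals of convex functions are weakly lower semicontinuous. Hence $J(u)\le\liminf\min J_h$, and $\int_AP_j(x,u)\le0$ for every measurable set $A$. Thus $u$ is feasible, and it is optimal by consistency. Consequently, uniformly over optimizers $u$ of (4.1),

$$
\inf_{u^*\in\mathcal U^*}\Big\|\int_0^\cdot(u-u^*)\Big\|_\infty\longrightarrow0.\tag{4.2}
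$$

In Lemma 3.1, choose $\varrho$ to make the oscillation small, then $\delta$ to make $e^{-\varrho/\delta}$ small, and finally $h_0$ by (4.2). ∎

### 4.2. Sharp rates for bang-singular controls

We now take $\mathbb U=[-1,1]$, $G=g$, $f_0=0$, and no further path constraints. A running cost affine in $u$ is included by adding a state, which leaves (4.1) unchanged. State-dependent control bounds are treated in Remark 4.6.

Set $\theta=0$ if $\varphi_xg\equiv0$ and $r_xg\equiv0$, and $\theta=1$ otherwise. Define

$$
|y|_1=\|y\|_{L^1}+\theta|y(T)|,\qquad|y|_2^2=\|y\|_{L^2}^2+\theta y(T)^2 .
$$

In addition to (2.1-a), we assume the following.

- **(S-i)** The data are smooth, and there is a unique optimal control $u^*$. There are times $0=\tau_0<\dots<\tau_l=T$ such that each arc $[\tau_{i-1},\tau_i]$ is *bang* or *singular*. On a bang arc, $u^*$ is constantly $1$ or $-1$. On a singular arc it extends smoothly to the closed arc, with values in $(-1,1)$.

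- **(S-ii)** There is a multiplier $\lambda$, nonnegative on the inequalities, with $\lambda\cdot r(x^*(T))=0$ and the following properties. Put $\ell=\varphi+\lambda\cdot r$ and
$$-\dot p^*=(f_x+u^*g_x)^\top p^*,\qquad p^*(T)=\nabla\ell(x^*(T)),\qquad\sigma=p^*\cdot g(x^*).$$
Then $\sigma(t)(v-u^*(t))\ge0$ for $|v|\le1$. The function $\sigma$ does not vanish inside bang arcs, and its zeros outside the singular arcs are simple. The strict Kelley condition $Q:=p^*\cdot[g,[g,f]](x^*)>0$ holds on the singular arcs.

- **(S-iii)** The linearization of the active terminal constraints, restricted to bounded control variations supported in the singular arcs, is surjective.

- **(S-iv)** $J(u)-J(u^*)\ge c|y|_2^2$ for all feasible $u$ for which $y=\int_0^\cdot(u-u^*)$ is uniformly small enough.

Condition (S-iv) is quadratic growth in the Goh variable; compare [2]. Remark 4.7 derives it from a second-order test. We put

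$$
\kappa(t)=\gamma-\tfrac12\,p^*(t)\cdot(g_xg)(x^*(t)).
$$

Let $\mathcal Y$ be the set of Lipschitz functions $y$ with $y(0)=0$ and $|u^*+\dot y|\le1$. Let $\mathcal Y_h$ consist of those for which $u^*+\dot y$ is a step function. For the control $u^*+\dot y$ we use the following notation:

- $x_y$ and $p_y$ are the state and costate, with $p_y(T)=\nabla\ell(x_y(T))$, and $\sigma_y=p_y\cdot g(x_y)$.
- $E(y)$ and $E_h(y)$ are the components of $r(x_y(T))$ and $r(x_N)$ that are active at $x^*(T)$.
- $L=J+\lambda\cdot E$ and $L_h=J_h+\lambda\cdot E_h$, regarded as functions of $y$.

The other terminal constraints stay inactive for small $h$ and $\|y\|_\infty$, so we suppress them. Note that $E(0)=0$ and

$$
L'(0)a=S(a):=\int_0^T\sigma\dot a,\qquad S(y)=\int_0^T|\sigma||\dot y|\quad\text{for }y\in\mathcal Y .
$$

We need two preparatory results. The first rests on the nonlinear form of Goh's transformation [9].

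**Proposition 4.3.** *Uniformly for $y\in\mathcal Y$,*

$$
\begin{gathered}
|x_y-x^*|+|p_y-p^*|\le C(|y(t)|+|y|_1),\\
\sigma_y=\sigma+O(|y|_1),\qquad\dot\sigma_y=\dot\sigma-Qy+O(y(t)^2+|y|_1),
\end{gathered}\tag{4.3}
$$

$$
L''(y)[a,b]=\int_0^T\big(Q+O(\|y\|_\infty)\big)ab\,dt+O(|a|_1|b|_1).\tag{4.4}
$$

*The first derivatives of $L$ and $E$ are bounded by $C|a|_1$. Their second derivatives are bounded both by $C|a|_1\|b\|_\infty$ and by $C|a|_2|b|_2$.*

*For $y\in\mathcal Y_h$ we have $E_h(y)=E(y)+O(h)$. When $\dot a$ is a step function, the derivatives of $L_h,E_h$ in the direction $a$ differ from those of $L,E$ by $O(h\|\dot a\|_\infty)$. Finally, with $u=u^*+\dot y$ and fixed Lipschitz functions $\alpha,\beta$,*

$$
L_h(y)=L(y)+h\int_0^T(\kappa u^2+\beta u+\alpha)\,dt+O(h|y|_1+h^2).\tag{4.5}
$$

*Proof.* Multiply $f$ and $g$ by a cutoff equal to one near all trajectories, and let $\Phi_s$ be the flow of $g$. With $Y=\int_0^\cdot u$, the substitution $x=\Phi_Y(z)$ gives

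$$
\dot z=F(z,Y),\qquad F(z,s)=(\partial_z\Phi_s(z))^{-1}f(\Phi_s(z)).
$$

The terminal function becomes $\widetilde\ell(z,s)=\ell(\Phi_s(z))$, which is independent of $s$ if $\theta=0$. The costate becomes $q=(\partial_z\Phi_Y)^\top p$ and solves $-\dot q=F_z^\top q$. By Gronwall's inequality, $(z,q)$ stays within $C|y|_1$ of its reference value. Moreover,

$$
\dot\sigma_y=p_y\cdot[f,g](x_y)=-q\cdot F_s,\qquad q\cdot F_{ss}=p_y\cdot[g,[g,f]](x_y),\qquad\sigma_y(T)=\widetilde\ell_s .
$$

Taylor's formula and one integration give (4.3).

The linearized state $z_a$ in the direction $a$ satisfies $\|z_a\|_\infty\le C\|a\|_{L^1}$, and

$$
L''(y)[a,b]=\widetilde\ell''\big[(z_a,a),(z_b,b)\big]\Big|_{t=T}+\int_0^Tq\cdot F''\big[(z_a,a),(z_b,b)\big]dt .
$$

This gives (4.4). The same formulas, applied also to the components of $r$, give the derivative bounds.

Define the discrete costate by $p_N=\nabla\ell(x_N)$ and $p_k=(I+h(f_x+u_kg_x)(x_k))^\top p_{k+1}$. The control is constant on each cell, so $(x_k,p_k)=(x_y,p_y)(t_k)+O(h)$. The comparison of derivatives follows from

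$$
\sigma_k:=h^{-1}\partial L_h/\partial u_k=p_{k+1}\cdot g(x_k)+2\gamma hu_k\tag{4.6}
$$

and its analogue for $E_h$.

Write $X=f+u_kg$, evaluated at $x_y(t_k)$. The error $e_k=x_k-x_y(t_k)$ satisfies

$$
e_{k+1}=(I+hX_x)e_k-\tfrac12h^2X_xX+O(h^3).
$$

Pairing with $p_y(t_{k+1})$ and summing gives

$$
\ell(x_N)-\ell(x_y(T))=-\frac h2\int_0^Tp_y\cdot(f_x+ug_x)(f+ug)(x_y)\,dt+O(h^2).
$$

Replacing $(x_y,p_y)$ by $(x^*,p^*)$ through (4.3) proves (4.5). ∎

The second result corrects the terminal constraints at a second-order cost. In it, $h=0$ refers to $\mathcal Y,L,E$.

**Proposition 4.4.** *Let $y\in\mathcal Y_h$, let $e$ be a vector, and put $\rho=|E_h(y)-e|$. If $h\ge0$, $\rho$, and $|y|_1$ are small enough, there is $y^\sharp\in\mathcal Y_h$ with*

$$
E_h(y^\sharp)=e,\qquad\|y^\sharp-y\|_\infty\le C\rho,\qquad L_h(y^\sharp)\le L_h(y)+C\rho(\rho+h+|y|_1).
$$

*Proof.* By (S-iii), there are bounded functions $w_i$, supported in the singular arcs, whose primitives are mapped by $E'(0)$ to the coordinate vectors. Since $u^*$ is uniformly interior on those arcs, there is $C_0$ such that $|u^*+\sum_i\xi_iw_i/C_0|\le1$ for $|\xi|\le2$. With $u=u^*+\dot y$ and $|\xi|\le2\rho$, the control

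$$
u+C_0\rho(\bar u^*-u)+\sum_i\xi_i\bar w_i
$$

is a convex combination of $[-1,1]$-valued controls. (Omit the bars if $h=0$.) The corresponding $y_\xi$ satisfies

$$
y_\xi-y=-C_0\rho y+\sum_i\xi_i\int_0^\cdot w_i+O(\rho h).
$$

Put $\eta=\rho+h+|y|_1$. Proposition 4.3 and $\sigma w_i=0$ give

$$
E_h(y_\xi)=E_h(y)+\xi+O(\rho\eta),\qquad L_h(y_\xi)=L_h(y)-C_0\rho S(y)+O(\rho\eta).
$$

For small $\eta$, the map $\xi\mapsto\xi+e-E_h(y_\xi)$ sends the ball $|\xi|\le2\rho$ into itself. It has a fixed point by Brouwer's theorem. Since $S(y)\ge0$, the assertion follows. ∎

Let $\Theta=\{\tau_1,\dots,\tau_{l-1}\}$, with $T$ added if $\theta=0$. Put $d(t)=\operatorname{dist}(t,\Theta)$, which is $+\infty$ if $\Theta$ is empty.

**Theorem 4.5.** *Assume (S-i)–(S-iv). For small $h$, every optimizer $u$ of (4.1) has the following properties.*

**(a)** *At every node,*

$$
|x_k-x^*(t_k)|+\Big|\int_0^{t_k}(u-u^*)\Big|\le C\Big(h+\sqrt h\,e^{-c\,d(t_k)/\sqrt h}\Big).
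$$

**(b)** *With $\mathcal D=h^{-2M/(M+1)}$ and $\mathcal R=\sqrt{\mathcal D}\log(1/h)$,*

$$
|\widehat u(t)-u^*(t)|\le Ch^{M/(M+1)}\quad\text{whenever }d(t)\ge2Mh^{1/(M+1)}\log(1/h).
$$

*If $\Theta$ is empty, this holds on all of $[0,T]$.*

**(c)** *Let $I$ be a fixed closed subinterval of a singular arc.*

- *If $\kappa>0$ on $I$, then $|u_k-u^*(t_k)|\le Ch$ at the nodes of $I$ at distance at least $C\sqrt h\log(1/h)$ from its ends.*
- *If $\kappa<0$ on $I$, then $\max(|u_{k-1}|,|u_k|)\ge1-Ch$ at every node interior to $I$.*

**Remark 4.6.** For $\gamma=0$, parts (a) and (b) extend to path constraints $u_-(x)\le u\le u_+(x)$ with smooth $u_-<u_+$. The substitution $u=\frac12(u_++u_-)+\frac12(u_+-u_-)w$ brings both (2.1) and (4.1) to the present form, and we impose the hypotheses on the transformed problem. Its state error is $O(h)$ in $L^1$ by (a). Integration by parts then transfers the bound on the primitive from $w-w^*$ to $u-u^*$, and Lemma 3.1 gives (b).

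*Proof of Theorem 4.5.* Write $y=\int_0^\cdot(u-u^*)$. Proposition 4.4, applied to $\bar u^*$ with $e=0$, shows that the transcription is consistent. The proof of (4.2) did not use equicontinuity, so $\|y\|_\infty\to0$.

Steps 1–3 establish the key estimate

$$
|y|_1\le Ch.\tag{4.7}
$$

We use truncation, as in elliptic problems with measure data [19]. Let $K\ge1$ be a constant to be chosen; until it is fixed, no other constant depends on it. Set

$$
\Lambda=K(|y|_1+h),\qquad a=\max(-\Lambda,\min(y,\Lambda)),\qquad b=y-a .
$$

Then $a,b\in\mathcal Y$, and

$$
\dot a\dot b=0,\qquad ab=\Lambda|b|,\qquad\theta b(T)=0,\qquad|b|_1+h\le\Lambda/K .
$$

We also record the behavior of $\sigma$. We have $\ddot\sigma=p^*\cdot[f,[f,g]](x^*)-Qu^*$, and $\sigma$ vanishes on singular arcs. Hence $\sigma$ has a zero of order exactly two on the bang side of each bang-singular junction. Together with (S-ii), this gives

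$$
|\dot\sigma(t)|\,\min_i|t-\tau_i|\le C|\sigma(t)|.\tag{4.8}
$$

*Step 1: a discrete competitor close to $b$.* Let $m_k$ be the cell averages of $u^*+\dot b=u-\dot a$. Where $\kappa(t_k)\ge0$, put $\widetilde u_k=m_k$. On the other cells we use sum-up rounding [18] with a random offset, as in systematic sampling [13]. For $\omega$ uniform on $[0,1)$, put

$$
\widetilde u_k=2\big(\lfloor\Sigma_{k+1}+\omega\rfloor-\lfloor\Sigma_k+\omega\rfloor\big)-1\in\{-1,1\},\qquad
\Sigma_k=\sum_{j<k,\ \kappa(t_j)<0}\frac{1+m_j}2 .
$$

Then $\mathbb E\widetilde u_k=m_k$, and the partial sums of $\widetilde u_k-m_k$ are bounded by $2$. Thus $\widetilde u$ corresponds to $\widetilde y=b+\zeta\in\mathcal Y_h$, where $\|\zeta\|_\infty\le4h$ and $\mathbb E\dot\zeta=\dot a-\overline{\dot a}$. By Proposition 4.3,

$$
L(\widetilde y)=L(b)+S(\zeta)+O(h\Lambda).
$$

For every $\epsilon>0$,

$$
\mathbb ES(\zeta)=\int(\sigma-\bar\sigma)\dot a\le h\int|\dot\sigma||\dot a|+Ch^2\le\epsilon S(a)+C_\epsilon h^2 .
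$$

The last inequality uses (4.8) at distance at least $Ch/\epsilon$ from the $\tau_i$, and $|\dot a|\le2$ elsewhere. Fix an $\omega$ for which $S(\zeta)\le\mathbb ES(\zeta)$.

Next we compare the integral terms of (4.5). Integration by parts gives $\int\beta(\widetilde u-u)=\int\beta(\dot\zeta-\dot a)=O(\Lambda)$. On the rounded cells, $\kappa(t_k)(\widetilde u_k^2-u_k^2)\le0$. Applying Jensen's inequality on the other cells, we obtain

$$
\int\kappa(\widetilde u^2-u^2)\le\int\kappa^+\big((u^*+\dot b)^2-u^2\big)+Ch\le-2\int\kappa^+u^*\dot a+Ch\le C\Lambda .
$$

The last step holds because $\kappa^+u^*$ has bounded variation and $\|a\|_\infty\le\Lambda$. Therefore

$$
L_h(\widetilde y)-L_h(y)\le L(b)-L(y)+\epsilon S(a)+C_\epsilon h\Lambda .
$$

We have $|E_h(\widetilde y)|\le C(|b|_1+h)$. Proposition 4.4 with $e=0$ gives a feasible discrete control of cost at most $L_h(\widetilde y)+C(|b|_1+h)^2$. The optimal cost is $L_h(y)+\chi$, where $\chi=-\lambda\cdot E_h(y)\ge0$. Hence

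$$
L(y)-L(b)+\chi\le\epsilon S(a)+C|b|_1^2+C_\epsilon h\Lambda.\tag{4.9}
$$

*Step 2: growth along $a$.* Put $\rho=|E(a)-E_h(y)|\le C(|b|_1+h)$. Apply the continuous case of Proposition 4.4 to $a$, with $e=E_h(y)$. The resulting $a^\sharp$ is feasible and has cost $L(a^\sharp)+\chi$. By (S-iv) and Young's inequality,

$$
L(a)-L(0)+\chi\ge c|a|_2^2-C\rho^2 .
$$

By Taylor's formula, the left side is also at least $S(a)-C|a|_2^2$. A weighted mean of the two bounds gives

$$
L(a)-L(0)+\chi\ge c\,\Gamma-C(|b|_1+h)^2,\qquad\Gamma:=|a|_2^2+S(a).\tag{4.10}
$$

*Step 3: the interaction of $a$ and $b$.* Integrate $L''(sa+s'b)[a,b]$ over $(s,s')\in[0,1]^2$. By (4.4),

$$
L(y)-L(b)=L(a)-L(0)+\Lambda\int(Q+o(1))|b|+O(|a|_1|b|_1).
$$

Combine this with (4.9) and (4.10), fix $\epsilon$ small, and use Young's inequality. We obtain

$$
c\,\Gamma+\Lambda\int(Q+o(1))|b|\le C(|b|_1^2+h\Lambda).\tag{4.11}
$$

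Since $Q$ is bounded, this already gives $\Gamma\le C\Lambda^2/K$.

Choose a small open neighborhood of the singular arcs on which $Q\ge2Q_0>0$. Its complement $\mathsf B$ in $[0,T]$ is a finite union of nondegenerate closed intervals, on which $\sigma$ has only simple zeros. Splitting $\mathsf B$ according to whether $|\sigma|<s$ gives $\int_{\mathsf B}|\dot a|\le Cs+S(a)/s$ for every $s>0$. Thus

$$
\int_{\mathsf B}|\dot a|\le C\sqrt{S(a)}.\tag{4.12}
$$

It follows that $\sup_{\mathsf B}|a|\le C\sqrt\Gamma\le C\Lambda/\sqrt K$. For large $K$ this is less than $\Lambda$, so $b=0$ on $\mathsf B$. Now (4.11) gives

$$
c|a|_2^2+Q_0\Lambda|b|_1\le C\Lambda|b|_1/K+Ch\Lambda .
$$

Fix $K$ large enough to absorb the first term on the right. Then

$$
|y|_1^2\le C(|a|_2^2+\Lambda|b|_1)\le CKh(|y|_1+h),
$$

which proves (4.7). Since $|\dot y|\le2$, we also have $\|y\|_\infty\le C\sqrt h$.

*Step 4: discrete optimality conditions.* Let $y'\in\mathcal Y_h$ satisfy $\|y'-y\|_\infty\le2h$. Correct it by Proposition 4.4 with $e=E_h(y)$. Optimality and (4.7) give

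$$
L_h(y)\le L_h(y')+Ch\,|E_h(y')-E_h(y)|.\tag{4.13}
$$

Consequently $u$ is stationary on $[-1,1]^N$ for $L_h+\mu\cdot E_h$, for some $|\mu|\le Ch$. From now on we define $p_k$ and $\sigma_k$ with the multiplier $\lambda+\mu$, which changes them by $O(h)$. Together with (4.3), stationarity gives

$$
\sigma_k(v-u_k)\ge0\quad(|v|\le1),\qquad\sigma_k=\sigma(t_k)+O(h).\tag{4.14}
$$

For small $h$, the recursions express $p_{k+1}$ and $x_{k-1}$ as smooth functions of $(x_k,p_k,u_{k-1},u_k,h)$. Expanding (4.6) in $h$ gives, for any step control and any terminal function,

$$
\frac{\sigma_k-\sigma_{k-1}}h=V_k+2\kappa_k(u_k-u_{k-1})+hZ_k.\tag{4.15}
$$

Here $V_k=p_k\cdot[f,g](x_k)$, $\kappa_k=\gamma-\frac12p_k\cdot(g_xg)(x_k)$, and $Z_k$ is a smooth function of those five arguments. At the optimizer, with $y_k=y(t_k)$, (4.3) and (4.7) yield

$$
V_k=\dot\sigma(t_k)-Q(t_k)y_k+O(h),\qquad\kappa_k=\kappa(t_k)+O(|y_k|+h).\tag{4.16}
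$$

Now replace $(u_{k-1},u_k)$ by $(u_{k-1}-s,u_k+s)\in[-1,1]^2$. This changes the states and costates by $O(h)$. Integrating (4.15) along the exchange shows that $L_h$ changes by

$$
h^2s\big[V_k+2\kappa_k(u_k-u_{k-1}+s)+O(h)\big].
$$

The same identity for the components of $r$ shows that $E_h$ changes by $O(h^2|s|)$. By (4.13),

$$
s\big[V_k+2\kappa_k(u_k-u_{k-1}+s)\big]\ge-Ch|s|.\tag{4.17}
$$

Suppose that $t_k$ lies in a singular arc, $u_{k-1}>-1$, and $u_k<1$. If $u_{k-1}>u_k$, take $s=u_{k-1}-u_k$. This swaps the two values and removes the term containing $\kappa_k$. Otherwise let $s\downarrow0$. In both cases, whatever the sign of $\kappa_k$,

$$
Q(t_k)y_k\le C(u_k-u_{k-1})^++Ch.\tag{4.18}
$$

Symmetrically, $-Q(t_k)y_k\le C(u_{k-1}-u_k)^++Ch$ if $u_{k-1}<1$ and $u_k>-1$.

*Step 5: proof of (a) and (b).* On a bang arc, (4.14) gives $u=u^*$ except within $C\sqrt h$ of an end adjoining a singular arc and within $Ch$ of any other end. On the remaining interval $y$ is constant, and this constant is $O(h)$ by (4.7). Since $|\dot y|\le2$, the asserted bound on $y$ holds on the whole arc.

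On a singular arc $[\tau',\tau'']$, use the barrier

$$
W(t)=C_1h+C_2\sqrt h\sum_{\tau\in\Theta\cap\{\tau',\tau''\}}e^{-\nu|t-\tau|/\sqrt h},\qquad0<\nu\le1 .
$$

An end outside $\Theta$ is either $0$, or $T$ with $\theta=1$, and there $|y|\le Ch$. We can therefore fix $C_2$, independently of $\nu$, so that $W\ge|y|$ at the first and last nodes of the arc for all large $C_1$.

Suppose $y_k-W(t_k)$ has a positive maximum at another node $k$ of the arc. Since $|\dot W|\le2C_2\nu$ and $\Delta^2W\le2\nu^2hW$, we get

$$
u_{k-1}\ge\bar u^*_{k-1}-2C_2\nu,\qquad u_k\le\bar u^*_k+2C_2\nu,\qquad u_k-u_{k-1}\le Ch+2\nu^2W(t_k).
$$

For small $\nu$, the first two inequalities allow us to use (4.18). Hence $Q_0W(t_k)\le Ch+C\nu^2W(t_k)$. This is impossible if $\nu$ is small and $C_1$ is large. The same argument applies to $-y$.

This proves the bound on $y$ in (a), and (4.3) gives the bound on the state.

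In (b) we have $\delta=h^{1/(M+1)}$. The interval $I_t$ lies in one arc, at distance at least $h^{1/3}$ from $\Theta$, so $\sup_{I_t}|y|\le Ch$. Lemma 3.1 bounds the error by $C(h/\delta+h+\delta^M)\le Ch^{M/(M+1)}$.

*Step 6: proof of (c).* Suppose $\kappa<0$ on $I$, and put $s=1-\max(|u_{k-1}|,|u_k|)$. Adding (4.17) for $s$ and $-s$ gives $\kappa_ks^2\ge-Chs$. Since $\kappa_k\le-c$, we get $s\le Ch$.

Now suppose $\kappa>0$ on $I$, and discard the nodes within $C\sqrt h\log(1/h)$ of its ends. At the remaining nodes, (a) gives $(x_k,p_k)=(x^*,p^*)(t_k)+O(h)$ and $V_k=O(h)$. By (4.14), $(\sigma_k-\sigma_{k-1})(u_k-u_{k-1})\le0$. So wherever $\kappa_k\ge c$, (4.15) implies

$$
|u_k-u_{k-1}|\le C(|V_k|+h).\tag{4.19}
$$

Thus $v_k=u_k-u^*(t_k)$ has increments $O(h)$. Its sums over consecutive indices are $O(1)$, because $y=O(h)$. Averaging over $\lceil h^{-1/2}\rceil$ indices gives $v_k=O(\sqrt h)$. Hence $|u_k|<1$ and $\sigma_k=0$.

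The state and costate recursions, together with $\ddot\sigma=0$, give

$$
V_{k+1}-V_k=h\,p_k\cdot\big([f,[f,g]]-u_k[g,[g,f]]\big)(x_k)+O(h^2)=-hQ(t_k)v_k+O(h^2).
$$

The increments of $\kappa_k$ and $Z_k$ are $O(h)$. Subtracting consecutive instances of (4.15) therefore yields

$$
hQ(t_k)v_k=2\kappa(t_k)\Delta^2v_k+O(h^2).
$$

Let $t',t''$ be the first and last remaining nodes, and put

$$
\widetilde W(t)=C_1h+2e^{-\nu(t-t')/\sqrt h}+2e^{-\nu(t''-t)/\sqrt h}.
$$

This dominates $|v_k|$ at both ends. A positive interior maximum of $\pm v_k-\widetilde W(t_k)$ would give $Q_0\widetilde W\le C\nu^2\widetilde W+Ch$, which is impossible for small $\nu$ and large $C_1$. Thus $|v_k|\le\widetilde W(t_k)$, and (c) follows. ∎

**Remark 4.7.** Under (S-i) and (S-ii), condition (S-iv) follows from a second-order test. Regard $(y,\theta y(T))$ as an element of $L^2\times\theta\mathbb R$, with independent components. Call it *critical* if:

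- $y$ is constant on each bang arc;
- $y=0$ on the first arc when $\sigma(0)\ne0$, and $y=y(T)$ on the last arc when $\sigma(T)\neq0$;
- $E'(0)y\in\mathcal C$ and $\lambda\cdot E'(0)y=0$.

Suppose $L''(0)$ is positive on nonzero critical elements. If (S-iv) failed, there would be feasible $y_n\to0$ with

$$
S(y_n)-\lambda\cdot E(y_n)+\tfrac12L''(0)[y_n,y_n]\le o(|y_n|_2^2).
$$

Both $S(y_n)$ and $-\lambda\cdot E(y_n)$ are nonnegative, and hence $O(|y_n|_2^2)$. So a subsequence of $y_n/|y_n|_2$ converges weakly to a critical element, and strongly in $L^2(\mathsf B)$ by (4.12). The form $L''(0)$ is $\int Qy^2$ plus a weakly continuous form, and $Q\ge2Q_0$ off $\mathsf B$. Lower semicontinuity forces the limit to be zero. But then $\liminf L''(0)[y_n,y_n]/|y_n|_2^2>0$, a contradiction.

**Remark 4.8.** The size $\sqrt h$ in (a) is attained at every bang-singular junction $\tau$ with $\kappa(\tau)>0$. By (4.16) and (4.19), $|u_k-u_{k-1}|\le C\sqrt h$ within $\sqrt h$ of $\tau$. For $s=c\sqrt h$ with $c$ small, the oscillation of $u$ on $[\tau-s,\tau+s]$ is therefore less than half the jump of $u^*$. Hence $|y(\tau+s)-2y(\tau)+y(\tau-s)|\ge c\sqrt h$.

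### 4.3. Illustrations on how to employ Theorems 4.1 and 4.5

**The Aly–Chan problem.** As in [10], minimize $\frac12\int_0^{\pi/2}(x_2^2-x_1^2)\,dt$ subject to $\dot x_1=x_2$, $\dot x_2=u$, $x(0)=(0,1)$, and $|u|\le1$. The cost does not depend on $u$, so the strong convexity hypothesis of [10] fails. By Wirtinger's inequality the cost is nonnegative, and it vanishes only for $x_1=\sin t$. Thus $u^*=-\sin t$ is the unique optimal control, and Theorem 4.1 applies.

**The Bressan problem.** In this example from [10], $\dot x_1=u$, $x_1(0)=0$, and the cost equals $\int_0^T(x_1^2+(T-t)x_1)\,dt$. Take $u^*=-1$ before $T/3$ and $u^*=1/2$ afterwards. Then

$$
\sigma(t)=\tfrac32\big((T/3-t)^+\big)^2,\qquad J(u)-J(u^*)=S(y)+\|y\|_{L^2}^2 .
$$

Here $Q=2$, $\theta=0$, and $\kappa=\gamma$, so Theorem 4.5 applies with $\Theta=\{T/3,T\}$.

**A ringing problem.** Let $T=1$ and $\gamma=0$. Choose a smooth function $A$ with $A=0$ on $[0,3/4]$, $|A'|\le1/2$, and $A^{(M+1)}(7/8)\ne0$. Consider

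$$
\dot x_1=u,\quad\dot x_2=x_1u,\quad\dot x_3=1,\quad\dot x_4=2x_3,\qquad x(0)=0,\quad|u|\le1,
$$

with the cost

$$
J=\int_0^1e(x)^2dt+\big(e(x)^2+4x_2-2x_1^2\big)\Big|_{t=1},\qquad e(x)=x_1-A(x_3)-2(x_3^2-x_4).
$$

Exact trajectories satisfy $2x_2=x_1^2$ and $x_4=x_3^2$. Hence $u^*=A'$ and $J=|y|_2^2$. Conditions (S-i)–(S-iv) hold with one singular arc, $\theta=1$, $Q=2$, $\kappa=-2$, and $\Theta=\varnothing$.

**Proposition 4.9.** *Suppose $\psi(0)\ne0$ and $\int s^M\psi\ne0$. For this problem and all small $h$, every optimizer satisfies*

$$
\|\widehat u-u^*\|_\infty\ge c\,h^{M/(M+1)}
$$

*for every choice of parameters in (3.1) with $\mathcal R\ge\sqrt{\mathcal D}\log(1/h)$.*

*Proof.* The Euler states satisfy $x_{3,k}^2-x_{4,k}=ht_k$ and $x_{1,N}^2-2x_{2,N}=h^2\sum_ku_k^2$. With $w_k=A(t_k)/h+2t_k$, we therefore have

$$
J_h=h\sum_{k<N}(x_{1,k}-hw_k)^2+(x_{1,N}-hw_N)^2-2h^2\sum_{k<N}u_k^2 .
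$$

Its second derivative in $u_k$ is $-2h^2t_{k+1}<0$. Every optimizer thus has $u_k=\pm1$, and $n_k=x_{1,k}/h$ is an integer with the parity of $k$.

Choose each $n_k$ nearest to $w_k$ among integers of that parity. Since $|w_{k+1}-w_k|<1$, consecutive choices differ by an odd integer of modulus less than $3$. So these choices define admissible controls, and they are exactly the optimizers.

On $[0,3/4]$ the sequence $(n_k)$ reads $0,1,0,1,\dots,0,1,2,1,2,\dots$, with one transition near $t=1/2$. There is therefore an index $k_0$ with $|t_{k_0}-1/2|\le h$, $u_{k_0}=1$, and $u_{k_0+j}=-u_{k_0-j}$ for $0<jh\le1/5$. Since $\psi$ is even,

$$
\widehat u(t_{k_0})-u^*(t_{k_0})=\psi(0)\,h/\delta+O(e^{-1/(5\delta)}).\tag{4.20}
$$

We have $\|y\|_\infty\le Ch$, and the restrictions on $\mathcal R$ imply $\delta\le1/\log(1/h)$. Taking one more Taylor term in the proof of Lemma 3.1 gives

$$
|\widehat u(7/8)-u^*(7/8)|\ge c\,\delta^M-Ch/\delta .
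$$

Since $e^{-1/(5\delta)}=o(\delta^M)$, a weighted mean of this bound and (4.20) yields

$$
\|\widehat u-u^*\|_\infty\ge c(h/\delta+\delta^M)\ge c\,h^{M/(M+1)}.\qquad∎
$$

**Remark 4.10.** The remainder in (4.20) vanishes whenever $\mathcal Rh\le1/5$. The Gaussian error is then at least $(\pi\mathcal D)^{-1/2}$, however small $h$ is. Accuracy $\varepsilon$ therefore requires $\mathcal D\ge1/(\pi\varepsilon^2)$. Choosing $\mathcal D$ from the saturation error alone, as in [10], does not suffice on singular arcs.

## 5. Discussion and concluding remarks

Uniform recovery of an optimal control does not require the discrete controls to converge. On singular arcs their primitives converge with order one away from thin layers, and quasi-interpolation converts this into the sharp rate $h^{M/(M+1)}$. If $\gamma>\frac12\max_t p^*\cdot(g_xg)(x^*)$, the discrete controls themselves converge with order one inside every arc.

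The results concern global optimizers of the NLP, and make no claim about other stationary points. The rates are proved for a single input. For several inputs, or for pure state constraints, we have established only the qualitative guarantee of Theorem 4.1.
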